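# The cost of one ridge leverage score: sharp exponents for well-conditioned kernel matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge leverage scores are diagonal entries of a function of the $n\times n$ kernel matrix, so each of them depends on all the kernel values. We determine, up to logarithmic factors, how many values must be read to estimate one score when the kernel is a black box and the spectrum of $K+\lambda I$ lies in $[\lambda,m\lambda]$. Let
$$\varepsilon_q=\frac{m-1}{2m}\left(\frac{\sqrt m-1}{\sqrt m+1}\right)^q .$$
For fixed $m>1$, a fixed integer $r\ge1$ and a fixed additive error $\varepsilon\in(\varepsilon_{2r+2},\varepsilon_{2r})$, the worst-case cost is $\widetilde\Theta(n^{2-1/r})$ kernel evaluations. The algorithm needs no sparsity, incoherence or low-rank assumption, and the lower bound holds for adaptive randomized algorithms. The same staircase of exponents governs every continuous function of a symmetric matrix with spectrum in a fixed interval, with steps at the errors of best polynomial approximation. In particular, one coordinate of the solution of a well-conditioned positive definite system can be estimated in subquadratic time, to within a fixed fraction of the norm of the right-hand side.

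*Ridge leverage scores, condition number, matrix functions, query complexity.*

## 1 Introduction

A kernel method sees its $n$ data points through their Gram matrix $K$. For $\lambda>0$, the ridge leverage score of the $i$th point is
$$l_i:=[K(K+\lambda I)^{-1}]_{i,i}.$$
These scores are the standard sampling weights for the Nyström method [2, 3, 4]. A single score is also useful, since $\lambda l_i$ is the posterior variance at the $i$th point of a Gaussian process observed with noise variance $\lambda$.

Cherfaoui, Kadri and Ralaivola [1] approximate the scores by a divide-and-conquer (DAC) scheme that reads only diagonal blocks of $K$. They bound its average error by $1-1/m$, where $m$ is the condition number of $K+\lambda I$, and they suggest studying empirically how $m$ affects accuracy. This raises a question about all algorithms: for a given condition number, what accuracy can be obtained from a given number of kernel evaluations?

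We answer it for a single score, when $0\preceq K\preceq(m-1)\lambda I$ and $m$ is fixed. With $\widetilde O(n^{2-1/r})$ evaluations, every additive error above $\varepsilon_{2r+2}$ is achievable, and no fixed error below it is. So every fixed accuracy is reached without reading more than a vanishing fraction of $K$, and the exponent jumps through $1,\frac32,\frac53,\frac74,\dots$ at explicit thresholds. The result follows from a theorem on arbitrary continuous matrix functions, which also covers bilinear forms and linear systems.

Section 2 fixes the model and discusses earlier work. Section 3 gives the algorithm and Section 4 the hard instances. Section 5 combines them into the main theorem and draws the consequences for leverage scores.

## 2 Ridge leverage scores and matrix functions

### 2.1 Entry queries and polynomial approximation

Let $f$ be continuous on a compact interval $\mathcal I$, and let $A$ be a real symmetric $n\times n$ matrix with spectrum in $\mathcal I$. The matrix is accessed one entry at a time. An index $i$ and vectors $u,v$ of Euclidean norm at most one are given explicitly. We consider three quantities:
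$$(\mathrm P_0)\ \ u^Tf(A)v,\qquad(\mathrm P_1)\ \ [f(A)v]_i,\qquad(\mathrm P_2)\ \ f(A)_{i,i}.$$
Let $Q_h(n,f,\varepsilon)$ be the least number of entries that a randomized adaptive algorithm must read, in the worst case, to return $(\mathrm P_h)$ within $\varepsilon$ with probability at least $2/3$ on every input.

The answer will depend on
$$E_q(f):=\min_{\deg p\le q}\ \max_{x\in\mathcal I}|f(x)-p(x)|.$$
If $0\preceq K\preceq(m-1)\lambda I$, then $A=I+K/\lambda$ has spectrum in $[1,m]$ and $l_i=1-(A^{-1})_{i,i}$. Conversely, every symmetric $A$ with spectrum in $[1,m]$ arises from such a Gram matrix. Estimating one score is therefore $(\mathrm P_2)$ for $f(x)=1/x$ on $[1,m]$. For this function, a classical formula of Chebyshev [20] gives
$$E_q(f)=\varepsilon_q=\frac{m-1}{2m}\left(\frac{\sqrt m-1}{\sqrt m+1}\right)^q.\tag{1}$$
The bound of [1] equals $2\varepsilon_0$.

Matrix norms are spectral norms and logarithms are natural. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors. Running times count operations on real numbers.

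### 2.2 Approximated ridge leverage scores

The methods of [3, 4, 5] approximate the scores from a landmark set whose size is at least of the order of the effective dimension $d_{\rm eff}=\sum_il_i$. They read the whole Gram matrix of the landmarks, even if only one score is wanted. When $m$ is fixed and $\operatorname{tr}K$ is of order $n\lambda$, this means $\Omega(n^2)$ evaluations. The lower bound of [6] concerns the entire solution vector of kernel ridge regression. Krylov and quadrature methods [7] exploit a small condition number, and their cost in matrix–vector products is studied in [8], but one exact product already reads the whole matrix.

Local algorithms are known under structural assumptions, such as diagonal dominance [9] or sparsity [10]. Montanaro and Shao [10] relate the query complexity of functions of sparse matrices to polynomial approximation, and we adapt their use of tridiagonal matrices. Spectral sums can be estimated from partial observations by counting cycles [11, 12], but this averages over all indices. To our knowledge, the exponent of $(\mathrm P_h)$ for general dense matrices was not known.

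Our algorithm sparsifies the iterates of a power method at random, an idea developed in [13]. The variance recursion is the one used by Bravyi, Gosset, Grier and Schaeffer [14] to simulate quantum query algorithms. Sparsifying after every product would give about $n^{2-1/q}$ queries for a polynomial of degree $q$. We perform two products per sparsification, using precision sampling [15] and the inner product estimator of [16].

Our lower bound follows Tal's analysis [18] of a variant of the Forrelation problem [17], with the Fourier estimate of Sherstov, Storozhenko and Wu [19]; see also Bansal and Sinha [21]. For $r$ hidden factors, the instances in [18, 19, 21] have a gap of only $2^{-\Theta(r)}$. Such a gap would lose both the thresholds and the growth with $\sqrt m$. We construct instances whose value is arbitrarily close to $\pm1$, and in which each informative entry costs about $n$ queries to find.

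## 3 Screen-and-sparsify algorithm

In this section $B$ is symmetric and $\|B\|\le1$. Multiplying $B$ by a vector with $t$ nonzero coordinates takes $nt$ queries. We show that, at nearly the same cost, one can also multiply $B$ by a dense vector and obtain an unbiased sparse version of the result.

Let $z\ne0$, $x=Bz$ and $1\le t\le n$. Let $\rho_1,\dots,\rho_n$ be independent and uniform on $(0,1)$. The *ideal sparsification* of $x$ is
$$\tilde x_j:=\begin{cases}x_j/p_j&\text{if }\rho_j\le p_j,\\0&\text{otherwise,}\end{cases}\qquad p_j:=\min\Big\{1,\frac{t\,x_j^2}{\|z\|^2}\Big\}.\tag{2}$$
Its coordinates are independent, and
$$\mathbb E\tilde x=Bz,\qquad\operatorname{Cov}(\tilde x)\preceq\frac{\|z\|^2}{t}I,\qquad\mathbb E|\operatorname{supp}\tilde x|\le t.\tag{3}$$
Algorithm 1 draws $\rho_j$ before looking at row $j$. For most $j$, a rough estimate of $x_j$ then shows that the coordinate will be discarded.

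> **Data:** entry access to $B$, a vector $z$, a number $t\in[1,n]$
> **Result:** a sparse vector $\hat x$
>
> Set $\hat x=0$ and $L=\lceil24\log n\rceil$. If $z=0$, return $\hat x$. For each $j=1,\dots,n$:
> 1. Draw $\rho_j$. Set $\tau_j=\|z\|\sqrt{\rho_j/t}$ and $s_j=\lceil64t/\rho_j\rceil$.
> 2. If $Ls_j\ge n$, go to step 4.
> 3. Form $L$ averages, each of $s_j$ independent copies of $B_{j,a}\|z\|^2/z_a$, where $a$ is drawn with probability $z_a^2/\|z\|^2$. If their median is less than $3\tau_j/4$ in absolute value, skip step 4.
> 4. Read row $j$, compute $x_j$, and set $\hat x_j$ by rule (2).
>
> Return $\hat x$.

**Algorithm 1:** Sparsified product with a dense vector.

**Lemma 1.** *Let $n\ge2$. With probability at least $1-n^{-2}$, Algorithm 1 returns $\tilde x$. Its output is always supported in $\operatorname{supp}\tilde x$. Its expected number of queries and expected running time are $O\big(nt(1+\log(n/t))\log n\big)$.*

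*Proof.* One sample in step 3 has mean $x_j$. Its second moment is at most $\|z\|^2\sum_aB_{j,a}^2\le\|z\|^2$. Given $\rho_j$, each average thus has variance at most $\tau_j^2/64$, so it is within $\tau_j/4$ of $x_j$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $\tau_j/4$ of $x_j$ except with probability $e^{-L/8}\le n^{-3}$.

Rule (2) keeps coordinate $j$ exactly when $|x_j|\ge\tau_j$. An accurate median never discards such a coordinate, which proves the first claim. The second follows from step 4.

Rows that skip step 3 cost $n\le Ls_j$ queries, and step 3 costs $Ls_j<n$. The expected cost of these operations for one row is at most
$$\mathbb E\min\{n,65Lt/\rho_j\}\le65Lt\,(1+\log(n/t)).$$
If a row passes step 3 with an accurate median, then $|x_j|\ge\tau_j/2$, that is, $\rho_j\le4tx_j^2/\|z\|^2$. The expected number of rows that pass step 3 is therefore at most $4t+n^{-2}$, and each costs $n$ queries. After $O(n)$ preprocessing, the alias method draws each index $a$ in constant time. □

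> **Data:** entry access to $B$, a vector $v$, a polynomial $p(x)=\sum_{j=0}^{2r}c_jx^j$, a number $t$
> **Result:** an estimate $\hat y$ of $p(B)v$
>
> Set $z^{0}=v$. For $j=1,\dots,r$:
> 1. Let $x^{j}$ be the output of Algorithm 1 on $z^{j-1}$.
> 2. Compute $z^{j}=Bx^{j}$ by reading the columns in $\operatorname{supp}x^{j}$.
>
> Return $\hat y=c_0v+\sum_{j=1}^r(c_{2j-1}x^{j}+c_{2j}z^{j})$.

**Algorithm 2:** Screen-and-sparsify evaluation of a matrix polynomial.

**Proposition 2.** *Let $\deg p\le2r$ with $|p|\le1$ on $[-1,1]$. Let $\|v\|\le1$ and $0<\delta\le1$. By reading*
$$O\big(n^2(\delta^2n)^{-1/r}\log^2n\big)$$
*entries of $B$, one can compute a vector $\hat y$ such that, for each fixed $u$ with $\|u\|\le1$,*
$$\Pr\big[\,|u^T\hat y-u^Tp(B)v|\le\delta\,\big]\ge5/6.$$
*The implied constant is absolute. For fixed $r$, the running time has the same order.*

*Proof.* Let $R=(\delta^2n)^{1/r}$. If $R<2^{15}$, read all of $B$ and compute $p(B)v$ exactly. Otherwise run Algorithm 2 with $t=2^{15}n/R\in[1,n]$.

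First suppose that every sparsification is ideal. Then $x^j=Bz^{j-1}+\xi^j$. Given the past, $\xi^j$ is centered with covariance at most $\|z^{j-1}\|^2I/t$, by (3). Hence
$$\mathbb E\|z^j\|^2\le\mathbb E\|x^j\|^2\le(1+n/t)\,\mathbb E\|z^{j-1}\|^2\le(1+n/t)^j.$$
The error $x^j-B^{2j-1}v=\sum_{i\le j}B^{2(j-i)}\xi^i$ is a sum of martingale differences, so
$$\mathbb E\big(u^T(x^j-B^{2j-1}v)\big)^2\le\frac1t\sum_{i=1}^j(1+n/t)^{i-1}\le\frac{(1+n/t)^r}{n}.$$
Replacing $u$ by $Bu$ gives the same bound for $z^j-B^{2j}v$.

The Chebyshev coefficients of $p$ are at most $2$ in absolute value. By the three-term recurrence, the monomial coefficients of the $j$th Chebyshev polynomial have absolute sum at most $(1+\sqrt2)^j$. Thus $\sum_j|c_j|\le4\cdot6^r$. Since $1+n/t\le R/2^{14}$, Minkowski's inequality gives
$$\mathbb E\big(u^T\hat y-u^Tp(B)v\big)^2\le\frac{16}{n}\Big(\frac{36R}{2^{14}}\Big)^r\le\frac{\delta^2}{16}.$$
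The ideal process therefore fails with probability at most $1/16$.

By Lemma 1, the actual process can be coupled to agree with the ideal one except with probability $r/n^2$. We have $r(1+\log(n/t))\le r\log R\le\log n$, so its expected cost is $O(nt\log^2n)$. Stop it, and return $0$, when its cost exceeds $20$ times this bound. The total failure probability is at most $1/16+r/n^2+1/20<1/6$. □

The vector $\hat y$ need not be close to $p(B)v$ in norm. Its error is spread over so many directions that any one fixed direction sees little of it.

## 4 Hard instances

### 4.1 A chain of hidden permutations

Fix integers $r\ge1$, $w\ge2$ and $N\ge\max\{r,2\}$. A vector $y\in\mathbb R^{wN}$ is cut into blocks $y^{(1)},\dots,y^{(N)}\in\mathbb R^w$.

We need an orthogonal $N\times N$ matrix $H$ whose submatrices satisfy
$$\|H_{T,T'}\|\le4\sqrt{(|T|+|T'|)\log(18N)/N}\qquad\text{for all }T,T'\subseteq[N].\tag{4}$$
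A Haar-distributed matrix has this property with positive probability. Indeed, $\Pr[|x^THy|>\tau]\le2e^{-N\tau^2/2}$ for unit vectors $x,y$. There are at most $(2N)^\ell$ pairs $(T,T')$ of total size $\ell$. For each pair, the norm is at most twice the maximum over a product of $1/4$-nets with at most $9^\ell$ elements. Take $\tau^2=4\ell\log(18N)/N$; the failure probabilities sum to at most $\sum_{\ell\ge2}2(18N)^{-\ell}<1$. Fix such an $H$, known to the algorithm, and let $\bar H=H\otimes I_w$.

For $x\in\mathbb R^w$ with distinct entries, write $x=\sigma(x)x^\uparrow$, where $x^\uparrow$ is increasing and $\sigma(x)$ belongs to the group $G$ of $w\times w$ permutation matrices. For a standard Gaussian $x$, the matrix $\sigma(x)$ is uniform on $G$. Put
$$\mu=\mathbb Ex^\uparrow,\qquad V_w=\mathbb E\|x^\uparrow-\mu\|^2.$$
The vector $\mu$ is strictly increasing, $(-\mu)^\uparrow=\mu$, and $\|\mu\|^2=w-V_w$.

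Moreover $V_w/w\to0$ as $w\to\infty$. To see this, view $x^\uparrow$ as the empirical quantile function of $w$ Gaussian samples. Then $V_w/w$ is its variance in $L^2(0,1)$. This is at most the expected squared 2-Wasserstein distance between the empirical and Gaussian laws, which tends to zero.

An input consists of permutations $\pi_1,\dots,\pi_r$ of $[N]$ and labels $g_{j,a}\in G$ for $(j,a)\in[r]\times[N]$. It defines permutation matrices $P_1,\dots,P_r$ by
$$(P_jy)^{(\pi_j(a))}=g_{j,a}\,y^{(a)}.$$
Let $y_0=(\mu,\dots,\mu)$ and $\psi=y_0/\|y_0\|$. The quantity of interest is
$$\gamma:=\psi^TU\psi,\qquad U:=P_r\bar HP_{r-1}\bar H\cdots\bar HP_1.\tag{5}$$
The product $U$ has $2r-1$ factors.

We use three input distributions. In all of them the $\pi_j$ are independent and uniform.

- Under $\mathcal D_0$, the labels are uniform, and independent of each other and of $\pi$.
- Under $\mathcal D_\pm$, draw standard Gaussian vectors $z_1,\dots,z_{r-1}\in\mathbb R^{wN}$, independent of each other and of $\pi$. Set $y_j=\bar Hz_j$ for $1\le j<r$, set $z_r=\pm y_0$, and let
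$$g_{j,a}=\sigma\big(z_j^{(\pi_j(a))}\big)\,\sigma\big(y_{j-1}^{(a)}\big)^{-1}.$$

Under $\mathcal D_\pm$, the matrix $P_j$ rearranges each block of $y_{j-1}$ into the order of the corresponding block of $z_j$. For large $w$ this makes $P_jy_{j-1}$ close to $z_j$, and hence $\gamma$ close to $\pm1$. The next lemma shows that a small number of labels does not reveal this structure.

We use the following theorem of [19]. There is an absolute constant $C_0$ such that every function $F:\{-1,1\}^D\to\{0,1\}$ computed by a decision tree of depth $t$ satisfies
$$\sum_{|S|=\ell}|\hat F(S)|\le C_0^\ell\sqrt{\tbinom t\ell(1+\log D)^{\ell-1}}\qquad(\ell\ge1).\tag{6}$$

**Lemma 3.** *There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $F(g)\in\{0,1\}$ be computed by a decision tree that reads at most*
$$t\le\frac{c_1N^{1-1/r}}{(w!)^2\log^2N}$$
*labels. Then $|\mathbb E_\pm[F\mid\pi]-\mathbb E_0F|\le1/100$ for every $\pi$.*

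*Proof.* If $r=1$, then $t=0$ and $F$ is constant. Assume $r\ge2$ and fix $\pi$.

*Step 1: reduction to Boolean Fourier coefficients.* Let $M=w!$, which is even. Let $\chi$ be uniform among the functions $G\to\{-1,1\}$ of mean zero. For $g,g'\in G$,
$$M\,\mathbf 1[g=g']=1+(M-1)\,\mathbb E_\chi\,\chi(g)\chi(g').$$
Take independent copies $\chi_{j,a}$ and put $\chi_S(g)=\prod_{(j,a)\in S}\chi_{j,a}(g_{j,a})$. Multiply the identity over all labels and average against $F(g')$, with $g'$ uniform. This gives
$$F(g)=\mathbb E_\chi\sum_{S\subseteq[r]\times[N]}(M-1)^{|S|}\,\hat F_\chi(S)\,\chi_S(g),\qquad\hat F_\chi(S):=\mathbb E_0[F\chi_S].\tag{7}$$

For fixed $\chi$, the numbers $\hat F_\chi(S)$ are the Fourier coefficients of the function
$$b\mapsto\mathbb E_0\big[F\mid\chi_{j,a}(g_{j,a})=b_{j,a}\text{ for all }j,a\big].$$
This function is an average of Boolean decision trees of depth $t$. Indeed, for each label one can draw in advance a uniform element of $\chi_{j,a}^{-1}(1)$ and one of $\chi_{j,a}^{-1}(-1)$, and let $b_{j,a}$ choose between them. So (6) holds for $\hat F_\chi$, with $D=rN$.

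*Step 2: moments under $\mathcal D_\pm$.* We claim that for every $\chi$ and every $S$ of size $\ell\ge1$,
$$|\mathbb E_\pm[\chi_S\mid\pi]|\le\theta^{\ell(1-1/r)},\qquad\theta:=\min\big\{1,4\sqrt{\ell\log(18N)/N}\big\}.\tag{8}$$
Let $S_j=\{a:(j,a)\in S\}$. Then $\chi_S(g)=\prod_{j=1}^r\Phi_j(y_{j-1},z_j)$, where
$$\Phi_j(y,z)=\prod_{a\in S_j}\chi_{j,a}\Big(\sigma\big(z^{(\pi_j(a))}\big)\,\sigma\big(y^{(a)}\big)^{-1}\Big).$$

We work in $L^2$ of the standard Gaussian measure on $\mathbb R^{wN}$. For $T\subseteq[N]$, let $\Pi_T$ be the orthogonal projection onto the functions that depend only on the blocks in $T$ and have mean zero in each of those blocks separately. Let $\mathcal K_j$ be the integral operator with kernel $\Phi_j$, taking functions of $y$ to functions of $z$. Since $|\Phi_j|=1$, we have $\|\mathcal K_j\|\le1$.

Each factor of $\Phi_j$ has mean zero in either of its two blocks when the other is fixed. Therefore $\mathcal K_j=\Pi_{\pi_j(S_j)}\mathcal K_j\Pi_{S_j}$. For the same reason, the unit vectors $\Phi_1(y_0,\cdot)$ and $\Phi_r(\cdot,z_r)$ lie in the ranges of $\Pi_{\pi_1(S_1)}$ and $\Pi_{S_r}$.

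Let $\mathcal U$ be the unitary operator $(\mathcal U\varphi)(y)=\varphi(\bar H^Ty)$. By independence of the $z_j$,
$$\mathbb E_\pm[\chi_S\mid\pi]=\big\langle\Phi_r(\cdot,z_r),\ \mathcal U\mathcal K_{r-1}\,\mathcal U\cdots\mathcal K_2\,\mathcal U\,\Phi_1(y_0,\cdot)\big\rangle.$$
Its absolute value is thus at most $\prod_{j=1}^{r-1}\|\Pi_{S_{j+1}}\,\mathcal U\,\Pi_{\pi_j(S_j)}\|$.

The operators $\mathcal U$ and $\Pi_T$ preserve Hermite degree. Identify the Hermite polynomials of degree $q$ with symmetric $q$-tensors. Then $\mathcal U$ acts as $\bar H^{\otimes q}$, and conditional expectation on the blocks in $T$ acts as the $q$th tensor power of the coordinate projection. The projection $\Pi_T$ factors through this conditional expectation and vanishes in degrees below $|T|$. By (4),
$$\|\Pi_{S_{j+1}}\,\mathcal U\,\Pi_{\pi_j(S_j)}\|\le\theta^{\max\{|S_j|,|S_{j+1}|\}}.$$
Let $S_{j^*}$ be a smallest set among the $S_j$. Bound the maximum below by $|S_j|$ for $j<j^*$ and by $|S_{j+1}|$ for $j\ge j^*$. The exponents then sum to at least $\ell-|S_{j^*}|\ge\ell(1-1/r)$, which proves (8).

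*Step 3: summation.* The term $S=\emptyset$ in (7) is $\mathbb E_0F$. Combining (6), (8) and $\binom t\ell\le(et/\ell)^\ell$, we obtain
$$|\mathbb E_\pm[F\mid\pi]-\mathbb E_0F|\le\sum_{\ell\ge1}\left(\frac{CM^2\,t\log^2N}{N^{1-1/r}}\right)^{\ell/2}$$
with $C$ absolute. This is at most $1/100$ when $c_1$ is small enough. □

**Proposition 4.** *For every $r\ge1$ and $\eta\in(0,1)$, there are $w$ and $c>0$ such that the following holds for all large $N$. Suppose a randomized algorithm queries entries of $P_1,\dots,P_r$ and, whenever $|\gamma|\ge1-\eta$, returns the sign of $\gamma$ with probability at least $2/3$. Then it makes at least $cN^{2-1/r}/\log^2N$ queries in the worst case.*

*Proof.* Under $\mathcal D_\pm$,
$$\|P_jy_{j-1}-z_j\|^2=\sum_a\big\|(y_{j-1}^{(a)})^\uparrow-(z_j^{(\pi_j(a))})^\uparrow\big\|^2.$$
The two sorted blocks are independent. Each has mean $\mu$ and total variance at most $V_w$. So the expectation of this sum is at most $2NV_w$. All the factors of $U$ are orthogonal, and telescoping gives
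$$\mathbb E_\pm\|U\psi\mp\psi\|\le r\sqrt{2V_w/(w-V_w)}.$$
Choose $w$ so that this is at most $\eta/10$. Then $\pm\gamma\ge1-\eta$ with probability at least $0.9$. The algorithm therefore identifies the sign with probability at least $0.6$ on the equal mixture of $\mathcal D_+$ and $\mathcal D_-$. Fix its random bits so that this remains true.

Let $t$ be the largest integer allowed in Lemma 3; then $t\le N/2$. Suppose that the algorithm makes at most $Q\le N(t+1)/1000$ queries. Call a query a *hit* if it is the first query to fall in a given nonzero block $(\pi_j(a),a)$ of some $P_j$. Abort the run at hit number $t+1$, before answering it.

Consider $\mathcal D_0$ and condition on the labels. The times of the first $t+1$ hits determine all the answers up to the last of them. Hence they determine $t+1$ distinct constraints of the form $\pi_j(a)=b$. These constraints hold with probability at most $(N-t)^{-(t+1)}$. Thus
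$$\Pr_0[\text{abort}]\le\binom Q{t+1}(N-t)^{-(t+1)}\le(2e/1000)^{t+1}<0.01.$$

Let $F_+$ and $F_-$ indicate that the run ends without aborting and returns $+$ or $-$, respectively. We have shown that $\mathbb E_0F_++\mathbb E_0F_-\ge0.99$. For fixed $\pi$, both are decision trees of depth at most $t$ in the labels. By Lemma 3, the success probability of the original algorithm on the mixture is at most
$$\tfrac12\big(2-\mathbb E_+F_--\mathbb E_-F_+\big)\le\tfrac12(2-0.99+0.02)<0.6.$$
This contradiction shows that $Q>N(t+1)/1000$. □

### 4.2 From products to matrix functions

Recall that a probability measure $\nu$ with $d$ atoms has orthonormal polynomials $p_0=1,\dots,p_{d-1}$. In this basis, multiplication by $x$ is a symmetric tridiagonal matrix $J$, the Jacobi matrix of $\nu$. Its eigenvalues are the atoms, and $f(J)_{j,l}=\int fp_jp_l\,d\nu$.

**Lemma 5.** *Let $h\in\{0,1,2\}$ and $r\ge1$, and suppose $E:=E_{2r+h-2}(f)>0$. There is a continuous function $\Gamma$ on $[-1,1]$, with $|\Gamma(1)-\Gamma(-1)|=2E$, that has the following property.*

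*Let $U_1,\dots,U_{2r-1}$ be orthogonal $n_0\times n_0$ matrices, let $\psi$ be a unit vector, and let $n\ge2rn_0+1$. Then there is an instance of $(\mathrm P_h)$ of size $n$ whose answer is $\Gamma(\psi^TU_{2r-1}\cdots U_1\psi)$. Its explicit data do not depend on the $U_j$. Each entry of its matrix is either a constant or a constant multiple of one entry of one $U_j$.*

*Proof.* Put $q=2r+h-2$, $U=U_{2r-1}\cdots U_1$ and $\gamma=\psi^TU\psi$. By the alternation theorem, the error of the best approximation of degree $q$ takes the values $\pm E$ alternately at points $x_0<\dots<x_{q+1}$ of $\mathcal I$. Let $\omega_j$ be proportional to $1/\prod_{l\ne j}(x_j-x_l)$, with $\sum_j|\omega_j|=1$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $q$. Hence
$$\Big|\sum_j\omega_jf(x_j)\Big|=E.\tag{9}$$

For a symmetric tridiagonal matrix $T$ indexed by $1,\dots,2r$, define its *lift* on $2r$ layers, each a copy of $\mathbb R^{n_0}$. The diagonal blocks are $T_{j,j}I$, block $(j+1,j)$ is $T_{j+1,j}U_j$, and block $(j,j+1)$ is the transpose of that block. The lift equals $W(T\otimes I)W^T$, where
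$$W=\operatorname{diag}(I,U_1,U_2U_1,\dots,U).$$
In each case below, we pad the matrix to size $n$ with diagonal entries equal to a fixed point of $\mathcal I$.

*Cases $h=0,1$.* Let $J$ be the Jacobi matrix of $\sum_j|\omega_j|\delta_{x_j}$, with rows indexed by $1-h,\dots,2r$. The function $x_j\mapsto\operatorname{sign}\omega_j$ has unit norm and is orthogonal to all polynomials of degree at most $q$. So it equals $\pm p_{q+1}$, and (9) gives $|f(J)_{2r,1-h}|=E$.

For $h=0$, let $A$ be the lift of $J$. Let $v$ and $u$ be copies of $\psi$ in the first and last layers. Then $u^Tf(A)v=f(J)_{2r,1}\gamma$.

For $h=1$, let $J'$ be $J$ without index $0$. Lift $J'$, and add one coordinate $0$ with diagonal entry $J_{0,0}$, joined to the first layer by the vector $J_{1,0}\psi$. After conjugation by $1\oplus W$, the resulting matrix $A$ splits into $J$ and $n_0-1$ copies of $J'$. Its spectrum lies in $\mathcal I$, by interlacing. If $v$ is the copy of $\psi$ in the last layer, then $[f(A)v]_0=f(J)_{2r,0}\gamma$.

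*Case $h=2$.* Let $\nu_+$ and $\nu_-$ be twice the positive and negative parts of $\sum_j\omega_j\delta_{x_j}$. They are probability measures with $r+1$ atoms each, and their moments agree up to order $2r$. These moments determine all the entries of a Jacobi matrix of size $r+1$ except the last diagonal one. So the Jacobi matrices $J_\pm$ of $\nu_\pm$ have diagonals $(a_0,\dots,a_{r-1},\alpha\pm\beta)$ and a common off-diagonal $(b_1,\dots,b_r)$.

Lift the tridiagonal matrix whose diagonal and off-diagonal are
$$(a_1,\dots,a_{r-1},\alpha,\alpha,a_{r-1},\dots,a_1)\qquad\text{and}\qquad(b_2,\dots,b_r,\beta,b_r,\dots,b_2).$$
Add one coordinate $0$ with diagonal entry $a_0$, joined to both the first and the last layer by $b_1\psi/\sqrt2$. Call the result $A$.

Conjugate by $1\oplus W$, and then replace layers $j$ and $2r+1-j$ by their normalized sum and difference. The lifted part becomes $(J_+'\otimes I)\oplus(J_-'\otimes I)$, where a prime again removes index $0$. Coordinate $0$ is joined to the first layers of these two parts by the vectors $b_1(\psi\pm U^T\psi)/2$. Their lengths are $b_1\sqrt{(1\pm\gamma)/2}$.

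It follows that $A$ splits, by an orthogonal map fixing coordinate $0$, into copies of $J_\pm'$ and one matrix $J(\gamma)$. Here $J(\gamma)$ is the compression of $J_+\oplus J_-$ in which the two basis vectors $e_0^\pm$ are replaced by the single unit vector
$$\sqrt{(1+\gamma)/2}\;e_0^++\sqrt{(1-\gamma)/2}\;e_0^-.$$
All these matrices have spectrum in $\mathcal I$. The function $\Gamma(\gamma):=f(J(\gamma))_{0,0}=f(A)_{0,0}$ is continuous, and $\Gamma(\pm1)=\int f\,d\nu_\pm$. By (9), these two values differ by $2E$. □

## 5 Sharp exponents

The upper and lower bounds now meet.

**Theorem 6.** *Fix a continuous function $f$ on $\mathcal I$, a problem $h\in\{0,1,2\}$, an integer $r\ge1$ and $\varepsilon>0$. As $n\to\infty$:*

1. *If $\varepsilon>E_{2r+h}(f)$, then $Q_h(n,f,\varepsilon)=O(n^{2-1/r}\log^2n)$, with a running time of the same order.*
2. *If $\varepsilon<E_{2r+h-2}(f)$, then $Q_h(n,f,\varepsilon)=\Omega(n^{2-1/r}/\log^2n)$.*

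*The constants depend on $f,\mathcal I,r$ and $\varepsilon$.*

*Proof.* For part 1, an affine change of variable lets us assume $\mathcal I=[-1,1]$. Let $p$ be a best approximation of degree $2r+h$. It suffices to solve $(\mathrm P_h)$ for $p$ with the fixed positive error $\varepsilon-E_{2r+h}(f)$. For $h=0$, apply Proposition 2 to a constant multiple of $p$. For $h=1,2$, first read the column $a=Ae_i$, which has norm at most one. Then use, respectively,
$$[p(A)v]_i=p(0)v_i+a^T\tilde p(A)v,\qquad p(A)_{i,i}=p(0)+p'(0)A_{i,i}+a^T\tilde p(A)a.$$
In each case $\tilde p$ is a fixed polynomial of degree at most $2r$, so Proposition 2 applies again.

For part 2, take $E$ and $\Gamma$ from Lemma 5. Choose $\eta\in(0,1)$ so that $|\Gamma(\gamma)-\Gamma(\pm1)|<E-\varepsilon$ whenever $\pm\gamma\ge1-\eta$. For such $\gamma$, an estimate of $\Gamma(\gamma)$ within $\varepsilon$ determines the sign of $\gamma$. Take $w$ from Proposition 4 and $N=\lfloor(n-1)/(2rw)\rfloor$. Apply Lemma 5 to the $2r-1$ factors in (5). Each query to $A$ costs at most one query to the $P_j$, so Proposition 4 gives the bound. □

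**Corollary 7.** *Fix $m>1$, $r\ge1$ and $\varepsilon\in(\varepsilon_{2r+2},\varepsilon_{2r})$. Over all Gram matrices with $0\preceq K\preceq(m-1)\lambda I$, estimating a given score $l_i$ within $\varepsilon$ with probability $2/3$ takes $\widetilde\Theta(n^{2-1/r})$ kernel evaluations.*

*Proof.* Use Theorem 6 with $h=2$, together with (1). □

For large $m$, the index $r$ is about $\frac14\sqrt m\log\frac1{2\varepsilon}$. Table 1 shows the first steps for $m=9$.

**Table 1:** Kernel evaluations for one score when $m=9$, up to logarithmic factors.

| additive error | evaluations |
|---|---|
| $1/36<\varepsilon<1/9$ | $n$ |
| $1/144<\varepsilon<1/36$ | $n^{3/2}$ |
| $1/576<\varepsilon<1/144$ | $n^{5/3}$ |
| $1/2304<\varepsilon<1/576$ | $n^{7/4}$ |

The case $h=1$ concerns linear systems. Let $I\preceq A\preceq mI$ and fix $\varepsilon\in(\varepsilon_{2r+1},\varepsilon_{2r-1})$. Then estimating one coordinate of $A^{-1}b$ within $\varepsilon\|b\|$ takes $\widetilde\Theta(n^{2-1/r})$ queries and time.

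For bounded kernels, the algorithm also gives relative error, at a cost governed by $n/\lambda$.

**Corollary 8.** *Suppose $K_{j,j}\le1$ for all $j$ and $0\preceq K\preceq(m-1)\lambda I$. For $\eta\in(0,1)$, put*
$$\kappa=2+n/\lambda,\qquad s=\min\{n,\lceil C\eta^{-2}\kappa\log\kappa\rceil\},\qquad r=\lceil\sqrt m\log(16m^2/\eta)\rceil.$$
*Then a given score $l_i$ can be estimated within $\eta l_i$, with probability at least $2/3$, from $O(s^{2-1/r}\log^2s)$ kernel evaluations. The constant $C$ and the implied constant are absolute.*

*Proof.* Write $K_{j,l}=\phi_j^T\phi_l$ and $\Sigma=\sum_j\phi_j\phi_j^T$. Then
$$l_i=\phi_i^T(\Sigma+\lambda I)^{-1}\phi_i\ge K_{i,i}/(m\lambda).$$
Let $S$ be the whole data set if $s=n$, and a list of $s$ independent uniform indices otherwise. Put $\tilde\Sigma=\frac ns\sum_{j\in S}\phi_j\phi_j^T$.

We use the intrinsic matrix Bernstein inequality [22, Chapter 7] in the following form. If $Z_1,\dots,Z_s$ are i.i.d., $0\preceq Z_j\preceq\kappa I$, $\mathbb EZ_1\preceq I$ and $0<\theta\le1$, then
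$$\Pr\Big[\Big\|\frac1s\sum_jZ_j-\mathbb EZ_1\Big\|>\theta\Big]\le8(1+\operatorname{tr}\mathbb EZ_1)\,e^{-s\theta^2/(3\kappa)}.$$
When $s<n$, apply it with $\theta=\eta/4$ to the matrices $n(\Sigma+\lambda I)^{-1/2}\phi_j\phi_j^T(\Sigma+\lambda I)^{-1/2}$, whose traces are at most $\kappa$. With probability at least $9/10$, the matrix $\tilde\Sigma+\lambda I$ lies between $(1\pm\eta/4)(\Sigma+\lambda I)$. When $s=n$ this holds trivially. On this event, $\tilde l:=\phi_i^T(\tilde\Sigma+\lambda I)^{-1}\phi_i$ is within $\eta l_i/3$ of $l_i$.

By the Woodbury identity,
$$\tilde l=\frac{K_{i,i}}\lambda-b^TA^{-1}b,\qquad A=I+\frac n{s\lambda}K_{S,S},\qquad b=\frac{\sqrt{n/s}}\lambda K_{S,i}.$$
Here $A$ has spectrum in $[1,2m]$, and $\|b\|^2=\phi_i^T\tilde\Sigma\phi_i/\lambda^2\le2m^2l_i$.

Let $\delta=\eta/(16m^2)$. By (1), some polynomial $p$ of degree $2r$ approximates $1/x$ within $\delta$ on $[1,2m]$, and $|p|\le2$ there. Read $b$, rescale the interval to $[-1,1]$, and apply Proposition 2 to $p/2$. With probability at least $5/6$, this estimates $b^TA^{-1}b$ within $3\delta\|b\|^2\le3\eta l_i/8$. The total error is below $\eta l_i$, and the total failure probability is below $1/3$. The cost follows from $\delta^{-2/r}\le e^2$. □

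If $K$ has unit diagonal, then $d_{\rm eff}\ge n/(m\lambda)$. For fixed $m$ and $\eta$, the cost in Corollary 8 is then $\widetilde O(d_{\rm eff}^{2-1/r})$. This is polynomially smaller than the Gram matrix of $d_{\rm eff}$ landmarks.

The DAC scheme chooses its entries in advance and returns all the scores together. Either requirement forces a quadratic cost once the error is small.

**Proposition 9.** *Fix $m>1$ and $\varepsilon>0$. Over the matrices of Corollary 7, $\Omega(n^2)$ evaluations are needed to succeed with probability $2/3$ in either of these tasks:*

1. *estimating one score within $\varepsilon<\varepsilon_2$ from entries chosen non-adaptively;*
2. *estimating all the scores simultaneously within $\varepsilon<\varepsilon_1$, even adaptively.*

*Proof.* For the first task, use Lemma 5 with $h=2$, $r=1$, $n_0=1$ and $U_1=\pm1$. The two resulting matrices differ in one symmetric pair of entries, outside row $i$, and their answers differ by $2\varepsilon_2$. Permute the indices other than $i$ at random. A set of $Q$ positions fixed in advance meets that pair with probability at most $Q/\binom{n-1}2$, and this probability must be at least $1/3$.

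For the second task, apply (9) with $q=1$. It gives a point mass at $x_1$ and a two-point measure of mean $x_1$, whose integrals of $1/x$ differ by $2\varepsilon_1$. Let $\left(\begin{smallmatrix}x_1&b\\b&a\end{smallmatrix}\right)$ be the Jacobi matrix of the two-point measure. Take a diagonal matrix with $\lfloor n/2\rfloor$ entries equal to $x_1$ and the others equal to $a$. Inserting $b$ at one symmetric pair of positions between the two groups keeps the spectrum in $[1,m]$ and moves one score by $2\varepsilon_1$. The algorithm must detect whether such a pair is present. This is unstructured search over at least $\lfloor n/2\rfloor^2$ positions. □

## 6 Conclusion

For a fixed spectral interval and a fixed accuracy, polynomial approximation determines the number of entries needed for one ridge leverage score, up to a factor $O(\log^4n)$. The same holds for a diagonal entry, a coordinate or a bilinear form of any continuous matrix function, whenever the error lies strictly between two consecutive thresholds of Theorem 6.

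These are asymptotic statements. We have not optimized the constants or run experiments, and errors exactly equal to a threshold are not settled. The hard matrices have entries of both signs, so a particular kernel such as the Gaussian may be easier. Averaging over a constant number of random indices extends the upper bound of Theorem 6 to $d_{\rm eff}/n$ and $\frac1n\log\det(I+K/\lambda)$, but we do not claim that the exponent is optimal for these sums.
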